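\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\def\cA{{\mathcal A}}\def\cB{{\mathcal B}}\def\cC{{\mathcal C}}\def\cD{{\mathcal D}}
\def\cG{{\mathcal G}}\def\cI{{\mathcal I}}\def\cN{{\mathcal N}}\def\cO{{\mathcal O}}
\def\cR{{\mathcal R}}\def\E{\mathsf{E}}\def\P{\mathsf{P}}\def\R{\mathbb{R}}
\def\HH{\mathbb{H}}\def\eps{\varepsilon}\def\one{\mathbf{1}}\def\loc{\mathrm{loc}}

\title[The American put at zero interest rate]{The American put with stochastic interest rate:\\ optimal regularity and the CIR exercise boundary at zero rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

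\begin{document}

\begin{abstract}
We study the finite-maturity American put on a stock without dividends when the short rate is a diffusion whose noise has correlation $\rho\in(-1,1)$ with that of the stock. Cai, De Angelis and Palczewski proved that the price is $C^1$ in the interior of the state space. Under their standing assumption we show that it is $C^{1,1}$ there, jointly in time, rate and stock price. Our main results concern the CIR model at $r=0$, where the generator degenerates and the cost of waiting vanishes. For all positive parameters the price is $C^{1,1/2}$ up to $r=0$. The exponent is optimal if $\rho\ne0$, while for $\rho=0$ the price is $C^{1,1}$. The exercise boundary satisfies $b(t,0)>0$ and $b(t,r)=b(t,0)(1+\Lambda\sqrt r+o(\sqrt r))$, with an explicit constant $\Lambda$ that does not depend on time. As a consequence the Delta hedging formula holds without the Feller condition. All estimates are local and hold before maturity.
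\end{abstract}

\maketitle

\section{Introduction}

With a constant interest rate equal to zero there is no reason to exercise an American put early. When the rate is random the level zero remains special, since the interest on the strike, which is the cost of waiting, vanishes there. In the Cox--Ingersoll--Ross (CIR) model the volatility of the rate vanishes at the same level. This paper determines how regular the price is, and what the exercise surface looks like, where these two degeneracies meet.

Our starting point is the work of \citet{CDP}. For a class of short rate models that contains those of CIR and Vasicek, they refine the method of \citet{DP} and prove that the price $v(t,r,x)$ is continuously differentiable for $r$ in the open state interval. They leave open whether the derivatives have limits at $r=0$ in the CIR model. For this reason their hedging result needs the Feller condition. They also note that the critical stock price $b(t,r)$ may jump at $r=0$, and they do not obtain its joint continuity.

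Our first contribution is the optimal regularity of the price. In the interior it is $C^{1,1}$ in all three variables, under the same assumption as in \citet{CDP}. In the CIR model, with arbitrary parameters, its gradient is locally Lipschitz as a function of $(t,\sqrt r,x)$ up to and including $r=0$. The square root can be removed if and only if the stock and the rate are driven by independent Brownian motions.

Our second contribution is the exact shape of the CIR exercise surface at zero rate. The limit $b(t,0)$ is strictly positive, and $\log b(t,r)-\log b(t,0)$ is asymptotic to $\Lambda\sqrt r$. The constant $\Lambda$ comes from the largest root of an explicit cubic and does not depend on the strike or on the time to maturity.

For regularity away from degeneracies we refer to \citet{LS}, who treat options on several assets, and to \citet{AK}. The closest recent work is that of \citet{JKO} on the Heston model; see also \citet{DF} and \citet{NC}. They prove that the interior exercise surface is smooth by means of a general criterion (their Corollary 2.8). For $C^\infty$ coefficients that criterion gives another route to our interior statement about $v$, and more. What we add in the interior is an estimate for Lipschitz coefficients, with constants that survive rescaling towards $r=0$. At zero variance, \citet{JKO} show that smooth fit \emph{fails} in the variance direction, and they give bounds on the boundary. Sharp asymptotics for the perpetual Heston put are due to \citet{KJO}. Those results do not cover our problem. In the Heston model the whole diffusion matrix vanishes on the axis and the cost of waiting does not. Here the stock keeps diffusing and the cost of waiting vanishes.

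Elliptic obstacle problems with a vanishing force term are studied by \citet{Y15,Y16} and \citet{Liu}. For the Laplacian, blow-up limits can be analysed through a Weiss energy. Our limiting operator combines a Bessel drift with a mixed derivative, and we know of no such energy for it in general. We classify the limits instead by counting nodal domains and using the topology of the plane.

Section~\ref{sec:form} sets up the model and Section~\ref{sec:main} states the results. Interior regularity is proved in Section~\ref{sec:int}. Sections~\ref{sec:growth} and~\ref{sec:axis} establish the growth and the regularity of the price at zero rate. Section~\ref{sec:blow} identifies the blow-up limit and proves the square-root law.

\section{Problem formulation}\label{sec:form}

Let $W$ and $B^0$ be independent Brownian motions under the pricing measure $\P$, and let $B=\rho W+\sqrt{1-\rho^2}B^0$ with $\rho\in(-1,1)$. The stock and the short rate follow
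\[
dX_s=r_sX_s\,ds+\sigma X_s\,dB_s,\qquad dr_s=\alpha(r_s)\,ds+\beta(r_s)\,dW_s,
\]
where $\sigma>0$. We write $\R_+=(0,\infty)$ and $D_s=\exp(-\int_0^sr_u\,du)$. The standing assumption is that of \citet{CDP}.

\begin{assumption}\label{ass}
The state interval $\cI=(\underline r,\overline r)$ and the coefficients satisfy one of the following.
\begin{itemize}
\item[(i)] \emph{(CIR model)} $\cI=\R_+$, $\alpha(r)=\kappa(\theta-r)$ and $\beta(r)=\gamma\sqrt r$, with $\kappa,\theta,\gamma>0$.
\item[(ii)] $\underline r\le0<\overline r$, the point $\overline r$ is unattainable and $\underline r$ is unattainable or reflecting. The functions $\alpha,\beta$ are Lipschitz and $C^1$, and $\beta>0$ on $\cI$. For some $p>2$ and every $T$, the function $r\mapsto\E_r[\sup_{s\le T}D_s^p]$ is locally bounded.
\end{itemize}
\end{assumption}

The price of the put with strike $K$ and maturity $T$ is
\[
v(t,r,x)=\sup_{0\le\tau\le T-t}\E_{r,x}\big[D_\tau(K-X_\tau)^+\big],\qquad (t,r,x)\in\cO:=[0,T)\times\cI\times\R_+ .
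\]
In the CIR model the same formula defines $v$ on $\cO_0:=[0,T)\times[0,\infty)\times\R_+$, and we put
\[
\delta:=4\kappa\theta/\gamma^2 .
\]
The Feller condition $\delta\ge2$ is never assumed. Since $v$ depends on $t$ only through $T-t$, we allow $t<0$ in the proofs.

Let $\cC=\{v>(K-x)^+\}$ be the continuation set, $\cD$ its complement, and $\tau_*\le T-t$ the first entry time to $\cD$, which is optimal. The exercise boundary is
\[
b(t,r):=\sup\{x>0:(t,r,x)\in\cD\},\qquad t<T,\qquad \sup\varnothing:=0 .
\]

We use the following facts from \citet[Propositions 3.1, 3.3(ii), 5.1 and their proofs]{CDP}. For $t<T$ the function $v$ is strictly positive, locally Lipschitz in $\cO$, non-increasing in each variable, and convex and $1$-Lipschitz in $x$. In the CIR model it is also $K(T-t)$-Lipschitz in $r$. Apart from local Lipschitz continuity in $t$, which we revisit in Lemma~\ref{lem:time}, the proofs apply without change at $r=0$. In particular $v$ is continuous on $\cO_0$.

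\medskip
\noindent\textbf{Notation.}
By scaling we take $K=1$ in the proofs. We set $y=\log x$, $Y=\log X$, $P=(t,r,y)$, $P_s=(t+s,r_s,Y_s)$ and
\[
w(t,r,y):=v(t,r,e^y)-1+e^y,\qquad g:=\log b\in[-\infty,0).
\]
Then $w\ge0$ is non-increasing in $t$ and $r$, and non-decreasing and convex in $y$. For $t<T$ we have $\cC=\{w>0\}=\{y>g(t,r)\}$. Since $DX$ is a martingale,
\begin{equation}\label{eq:w}
w(P)=\sup_{\tau\le T-t}\E\Big[D_\tau(X_\tau-1)^+-\int_0^\tau r_sD_s\,ds\Big],
\end{equation}
and $\tau_*$ attains the supremum. The supermartingale and martingale properties of the discounted price read
\begin{equation}\label{eq:mg}
w(P)\ge\E\Big[D_\tau w(P_\tau)-\int_0^\tau r_sD_s\,ds\Big],\quad\text{with equality if }\tau\le\tau_* .
\end{equation}
The associated operator is
\[
\cA=\partial_t+\tfrac{\sigma^2}{2}\partial_{yy}+\rho\sigma\beta\,\partial_{ry}+\tfrac{\beta^2}{2}\partial_{rr}+\alpha\,\partial_r+\big(r-\tfrac{\sigma^2}{2}\big)\partial_y-r .
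\]
The symbol $\nabla$ and the spaces $C^{1,a}$ refer to all three variables with the Euclidean distance. Positive constants $c,C$ may change from line to line.

\section{Main results}\label{sec:main}

\subsection{Smoothness of the value function}
Theorem 3.5 of \citet{CDP} states that $v\in C^1(\cO)$. Our first result strengthens it, and the proof does not use it.

\begin{theorem}\label{thm:int}
Under Assumption~\ref{ass} we have $v\in C^{1,1}_\loc(\cO)$, and $v$ is not $C^2$ near any point of $\partial\cC\cap\cO$. The function $b$ is continuous on $[0,T)\times\cI$, vanishes for $r\in\cI\cap(-\infty,0]$, and is locally Lipschitz in the subset of $[0,T)\times\cI$ where it is positive.
\end{theorem}
\begin{proof}See Section~\ref{sec:int}.\end{proof}

The next result reaches the degenerate edge, including the points where the exercise surface meets it.

\begin{theorem}\label{thm:axis}
Consider the CIR model with any $\kappa,\theta,\gamma>0$.
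\begin{itemize}
\item[(i)] We have $v\in C^1(\cO_0)$, and $v_t,v_r,v_x$ are locally Lipschitz functions of $(t,\sqrt r,x)$ on $\cO_0$. In particular $v\in C^{1,1/2}_\loc(\cO_0)$.
\item[(ii)] If $\rho=0$, then $v\in C^{1,1}_\loc(\cO_0)$.
\item[(iii)] If $\rho\ne0$, then for each $t<T$ there is $x$ such that $(v_r(t,r,x)-v_r(t,0,x))/\sqrt r$ has a non-zero limit as $r\downarrow0$. Hence the exponent $1/2$ is optimal.
\end{itemize}
\end{theorem}
\begin{proof}See Section~\ref{sec:axis}.\end{proof}

\subsection{The stopping boundary at zero rate}

\begin{theorem}\label{thm:law}
Consider the CIR model with any $\kappa,\theta,\gamma>0$.
\begin{itemize}
\item[(i)] We have $0<b(t,0)<K$ for $t<T$, and $b$ is a locally Lipschitz function of $(t,\sqrt r)$ on $[0,T)\times[0,\infty)$.
\item[(ii)] Locally uniformly in $t\in[0,T)$,
\[
b(t,r)=b(t,0)\big(1+\Lambda\sqrt r+o(\sqrt r)\big)\quad\text{as }r\downarrow0,
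\]
where
\[
\Lambda=\frac{2\sigma}{\sqrt{\kappa\theta}}\cos\left(\frac13\arccos\Big(-\frac{4\rho\gamma\sqrt{\kappa\theta}}{\gamma^2+4\kappa\theta}\Big)\right).
\]
\item[(iii)] Locally uniformly in $t\in[0,T)$,
\[
v(t,0,x)-(K-x)\sim\frac{K\gamma^2a_*}{2\sigma^4}\Big(\log\frac{x}{b(t,0)}\Big)^4\quad\text{as }x\downarrow b(t,0),
\]
where $a_*>0$ depends only on $\delta$ and $\rho$ and is given in \eqref{eq:Ustar}.
\end{itemize}
\end{theorem}
\begin{proof}See Sections~\ref{sec:axis} and~\ref{sec:blow}.\end{proof}

For $\rho=0$ the constant is $\Lambda=\sigma\sqrt{3/(\kappa\theta)}$, whatever the volatility of the rate. Theorems~\ref{thm:int} and~\ref{thm:law} also address the possible jump mentioned in \citet[Section 4.1]{CDP}. In the CIR model $b(t,0+)$ is always positive. If $\underline r<0$, as in the Vasicek model, it is always zero.

\subsection{Hedging without the Feller condition}

\begin{corollary}\label{cor:hedge}
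In the CIR model with any $\kappa,\theta,\gamma>0$, for $(t,r,x)\in\cO_0$ and every stopping time $\tau\le T-t$,
\begin{align*}
D_\tau v(t+\tau,r_\tau,X_\tau)={}&v(t,r,x)-K\int_0^\tau D_sr_s\one_{\{X_s<b(t+s,r_s)\}}\,ds\\
&+\int_0^\tau D_s\sigma X_sv_x(t+s,r_s,X_s)\,dB_s+\int_0^\tau D_s\gamma\sqrt{r_s}\,v_r(t+s,r_s,X_s)\,dW_s .
\end{align*}
Both stochastic integrals are square-integrable martingales.
\end{corollary}
\begin{proof}See Section~\ref{sec:axis}.\end{proof}

\citet[Section 3.6]{CDP} derive the Delta hedge from this identity when zero is unattainable. Its expectation at $\tau=T-t$ is the early exercise premium formula, for which see also \citet{Rut}.

\section{Interior regularity of the option value}\label{sec:int}

We use standard results for uniformly parabolic operators $\cB$ with Lipschitz coefficients \citep[Chapters II, IV, VI and VII]{Lie}. These are the interior Schauder and $W^{2,1}_p$ estimates, the maximum principles, Hopf's lemma, and the following two facts. We write $\xi=(r,y)$ and recall that our equations are backward in time.
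\begin{itemize}
\item[(H)] \emph{Harnack inequality.} Let $R\le1$. If $u\ge0$ and $|\cB u|\le N$ in $\{|t-t_1|<16R^2,\ |\xi-\xi_1|<4R\}$, and $u(t_1,\xi_1)=0$, then $u\le CNR^2$ in $\{R^2\le t-t_1\le3R^2,\ |\xi-\xi_1|\le2R\}$.
\item[(M)] \emph{Local maximum principle.} If $u\ge0$ and $\cB u\ge0$ in $Q$, then $\sup_{Q'}u\le C(\int_Qu^p)^{1/p}$ for $Q'\Subset Q$ and any $p>0$, with $C$ independent of $u$.
\end{itemize}

\begin{lemma}\label{lem:VI}
In $\{t<T,\ r\in\cI\}$ we have $w\in W^{2,1}_{p,\loc}$ for all $p<\infty$, and $\cA w=r\one_{\{w>0\}}$ a.e. Moreover $w_y>0$ in $\cC$, and $w>0$ whenever $r\in\cI$ and $r\le0$.
\end{lemma}
\begin{proof}
Let $\varsigma$ be the exit time from a small smooth cylinder. By \eqref{eq:mg},
\[
w(P)=\sup_\tau\E\Big[D_\varsigma w(P_\varsigma)\one_{\{\varsigma\le\tau\}}-\int_0^{\tau\wedge\varsigma}r_sD_s\,ds\Big].
\]
For a uniformly parabolic operator with Lipschitz coefficients and continuous boundary data, this value is the $W^{2,1}_{p,\loc}$ solution of $\min\{w,r-\cA w\}=0$ \citep{BL,Fri}. This gives the equation, and the continuity of $w_r$ and $w_y$.

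In $\cC$ the function $w_y\ge0$ solves $\cA w_y=0$. If it vanished at a point, the strong maximum principle would make it vanish for all larger $y$. This contradicts $w\ge e^y-1$.

A zero of $w$ with $r<0$ would produce, by monotonicity, an open set of zeros on which $\cA w=0>r$. This is impossible. At a zero with $r=0\in\cI$, Hopf's lemma in $\{r<0\}$ would give $w_r<0$, which is impossible at an interior minimum.
\end{proof}

The next two results will be applied both to $w$ and to its rescalings. Let $Q'\Subset Q$ be bounded open boxes on which $r\ge r_*>0$. Let $\cB$ be $\partial_t$ plus a uniformly elliptic operator in $(r,y)$ whose coefficients are Lipschitz functions of $r$ alone, with non-positive zero order coefficient. Let
\begin{equation}\label{eq:abstract}
0\le u\in\bigcap_{p<\infty}W^{2,1}_{p,\loc}(Q),\qquad \cB u=r\one_{\{u>0\}} .
\end{equation}
Constants may depend on the boxes, the ellipticity and the Lipschitz norms of the coefficients. The following device is classical in the obstacle problem; see \citet{Caf} and \citet[Chapter 4]{PSU}.

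\begin{lemma}\label{lem:comp}
There is $\eps_0>0$ with the following property. Suppose that $\psi\ge-\eps_0$ is continuous on $Q$, vanishes on $\{u=0\}$, and satisfies $\cB\psi\le-r_*/2$ in $\{u>0\}$ in the strong sense. Then $\psi\ge0$ on $Q'$. In particular, $u\le\eps_0$ on $Q$ implies $u=0$ on $Q'$.
\end{lemma}
\begin{proof}
Fix $Q'\Subset Q''\Subset Q$ and $P_1\in Q'$ with $u(P_1)>0$. For a small $c>0$ the function $\psi+c|P-P_1|^2$ is a supersolution in $Q''\cap\{u>0\}$. It is non-negative on the boundary of this set if $\eps_0\le c\,\mathrm{dist}(Q',\partial Q'')^2$. Hence $\psi(P_1)\ge0$. For the last claim take $\psi=-u$.
\end{proof}

\begin{proposition}\label{prop:C11}
There is $\eps_1>0$ with the following property. Let $u$ satisfy \eqref{eq:abstract} and, for some $N$,
\[
u_t\le0,\quad u_r\le0\le u_y,\quad u+|u_t|\le N,\quad u\le Nu_y+\eps_1\qquad\text{in }Q.
\]
Then $\|u\|_{C^{1,1}(Q')}\le C$ and $|u_t|+|u_r|\le Cu_y$ in $Q'$, where $C$ depends also on $N$.
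\end{proposition}
\begin{proof}
We pass through finitely many nested boxes between $Q$ and $Q'$, fixed in advance. Let $2\eps_1$ be the smallest of the corresponding constants $\eps_0$. Note that $u_t$ and $u_y$ solve the homogeneous equation in $\{u>0\}$.

\emph{Step 1: the time derivative.} For small $h>0$ let $\Delta_hu=(u(t+h,\cdot)-u)/h$. This function vanishes on $\{u=0\}$, and $\cB\Delta_hu\le0$ in $\{u>0\}$. Lemma~\ref{lem:comp} applies to $\psi=Nu_y-u+\eps_1N^{-1}\Delta_hu$. Letting $h\to0$ gives
\begin{equation}\label{eq:ut}
|u_t|\le C_1u_y .
\end{equation}
Since $u_y$ is continuous and vanishes on $\{u=0\}$, we obtain $u\in C^1$.

\emph{Step 2: second derivatives other than $u_{tt}$.} Let $d$ and $\ell$ be the parabolic and the Euclidean distance to $\{u=0\}$, both truncated at a small constant, so that $\ell\le Cd$. By \eqref{eq:ut}, $u(t,r,y)\le u(t+2R^2,r,y+2C_1R^2)$. Together with (H) this gives $u\le Cd^2$. Schauder estimates at scale $d$ show that, in $\{u>0\}$, the spatial second derivatives are bounded and $|u_r|+|u_y|\le Cd$. Then $|u_t|\le Cd$ by \eqref{eq:ut}, and Schauder estimates for $u_t$ give
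\[
|u_{tr}|+|u_{ty}|\le C,\qquad |u_{tt}|\le C/d\le C/\ell\qquad\text{in }\{u>0\}.
\]
Thus $u_r$ and $u_y$ are Lipschitz in all three variables. Using \eqref{eq:ut} again we get $|\nabla u|\le C\ell$ and $u\le C\ell^2$.

\emph{Step 3: the derivative $u_{tt}$.} Put $q=h^{-2}(u(t+h,\cdot)-2u+u(t-h,\cdot))$. By Step 2, $|q|\le C_2$ on $\{\ell\le2h\}$ and $|q|\le C/\ell$ on $\{\ell\ge2h\}$. Also $\cB q=0$ on $\{\ell>h\}$. Choose a smooth convex $\Phi\ge0$ that vanishes on $[-C_2,C_2]$ and satisfies $|s|-C_2-1\le\Phi(s)\le|s|$. Then
\[
\cB\Phi(q)\ge0,\qquad \Phi(q)\le C\ell^{-1}\one_{\{u>0\}} .
\]
If $0<\ell(P)<s$ with $s$ small, then $u(P)>0$ and, by monotonicity, $u(P+s(1,1,-1))=0$. Hence each line of direction $(1,1,-1)$ meets $\{0<\ell<s\}$ in a set of length at most $\sqrt3\,s$, and $|\{0<\ell<s\}|\le Cs$. It follows that $\int\Phi(q)^{1/2}$ is bounded independently of $h$. By (M), $|q|\le C$. So $u_{tt}$ is bounded and $\|u\|_{C^{1,1}}\le C$.

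\emph{Step 4: the rate derivative.} Difference quotients in $r$ and Step 2 show that $u_r\in W^{2,1}_{p,\loc}$ and $|\cB u_r|\le C$ in $\{u>0\}$. Lemma~\ref{lem:comp} applies to $\psi=Nu_y-u+\eps u_r$ for a small $\eps$, and gives $|u_r|\le Cu_y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
In $\cC$, Schauder estimates for $w$ and $w_t$ give $w\in C^2$. Let $P_0\in\partial\cC$. By Lemma~\ref{lem:VI} there is a box $Q$ around $P_0$ on whose closure $r>0$. The set $\overline Q\cap\{w\ge\eps_1\}$ is compact and $w_y>0$ on it. Hence $w\le Nw_y+\eps_1$ in $Q$ for large $N$, and Proposition~\ref{prop:C11} applies. This proves $v\in C^{1,1}_\loc(\cO)$. By monotonicity $P_0$ is a limit of interior points of $\cD$, where $\cA w=0$, while $\cA w=r$ in $\cC$. So $w$ is not $C^2$ near $P_0$.

Near $P_0$ the function $w$ is non-decreasing in every direction $(t',r',y')$ with $y'\ge C(|t'|+|r'|)$. Hence $g$ is finite and Lipschitz near each point at which it is finite. At its zeros $b$ is continuous, because it is non-negative and upper semicontinuous.
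\end{proof}

\section{Growth of the option value at zero rate}\label{sec:growth}

From now on the rate follows the CIR model. We fix a compact interval $I\subset(-\infty,T)$ and take $t\in I$. Constants depend on $I$ and the parameters. Small time shifts are handled by applying earlier results on a slightly larger interval.

Under the scaling $(t,r,y)\mapsto(\eta^2t,\eta^2r,\eta y)$, the operator $\eta^2\cA$ becomes
\[
\cA_\eta=\partial_t+\tfrac{\sigma^2}{2}\partial_{yy}+\rho\sigma\gamma\sqrt r\,\partial_{ry}+\tfrac{\gamma^2r}{2}\partial_{rr}+\kappa(\theta-\eta^2r)\partial_r+\big(\eta^3r-\tfrac{\eta\sigma^2}{2}\big)\partial_y-\eta^4r .
\]
We consider $\eta\in[0,1]$ and keep the notation $P_s$, $D_s$ for the corresponding diffusion and discount factor. Let $\zeta_0=\min\{1,\theta/2\}$. For a starting rate $r\le\zeta\le\zeta_0$, let $T_\zeta$ be the first time at which the rate equals $\zeta$, and put $\Theta_\zeta=\sqrt{T_\zeta}+\sup_{s\le T_\zeta}|Y_s-Y_0|$. Then, uniformly in $\eta$,
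\begin{equation}\label{eq:hit}
\E[\Theta_\zeta^4]\le C\zeta^2 .
\end{equation}
Indeed, the drift of the rate is at least $\kappa\theta/2$ before $T_\zeta$, so $\E[T_\zeta]\le2\zeta/(\kappa\theta)$. The Markov property gives $\E[T_\zeta^k]\le k!\,(2\zeta/(\kappa\theta))^k$, and the Burkholder--Davis--Gundy inequality completes the proof.

The first lemma says that leaving a box has a definite cost, even though the running cost vanishes at $r=0$.

\begin{lemma}\label{lem:exit}
There are $M,c,\eta_0>0$ such that the following holds for the original diffusion. Let $0<\eta\le\eta_0$ and $r\le\eta^2$. Let $\varsigma$ be the first time at which $s=M\eta^2$, $r_s=2\eta^2$ or $|Y_s-y|=M\eta$. Then, for every stopping time $\tau$,
\[
\E\int_0^{\tau\wedge\varsigma}r_sD_s\,ds\ge c\,\eta^4\,\P(\varsigma\le\tau).
\]
\end{lemma}
\begin{proof}
Let $A=(6+12\sigma^2)/(\kappa\theta)$ and $M=2A+1$, and set
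\[
q_s=s+(Y_s-y)^2-Ar_s,\qquad \psi_s=(q_s^+)^2+(r_s-r)^2 .
\]
If $\eta_0$ is small, then $|Y_s-y|\le1$, $r_s\le\zeta_0$ and $D_s\ge1/2$ up to $\varsigma$. The drift of $q$ is then at most $3+2\sigma^2-A\kappa\theta/2=-4\sigma^2$. Since $(Y_s-y)^2\le q_s+Ar_s$, the rate of its quadratic variation is at most
\[
8\sigma^2(Y_s-y)^2+2A^2\gamma^2r_s\le8\sigma^2q_s+Cr_s .
\]
So the drift of $(q^+)^2$ is at most $Cr_s$. The drift of $(r_s-r)^2$ is at most $(2\kappa\theta+\gamma^2)r_s$. Finally $\psi_0=0$, and $\psi_\varsigma\ge\eta^4$ by the choice of $M$. The claim follows from It\^o's formula at $\tau\wedge\varsigma$.
\end{proof}

We decrease $\eta_0$ so that $t+2M\eta_0^2<T$ on $I$. Bounding $w_t$ by an exit probability, as we do next, follows \citet[Section 7]{CDP}. Comparing probabilistic bounds on derivatives to obtain Lipschitz boundaries is the approach of \citet{DS}.

\begin{lemma}\label{lem:time}
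There is $N$ such that $-w_t\le Nw_y$ for $t\in I$, $0<r\le\eta_0^2$ and all $y$.
\end{lemma}
\begin{proof}
We first show that $w$ is Lipschitz in $t$, uniformly in $r\ge0$ and $y$. Let $Z=\sigma B_h-\sigma^2h/2$. Since the rate is non-negative,
\[
0\le v(T-h,r,e^y)-(1-e^y)^+\le k_h(y):=\E\big[(1-e^{y+Z})^+\big]-(1-e^y)^+ ,
\]
and $\int_\R k_h\,dy=\E[-Z]=\sigma^2h/2$. Stopping the optimal rule for $v(t-h,\cdot)$ at time $T-t$ gives $w(t-h,r,y)-w(t,r,y)\le\E[k_h(Y_{T-t})]$. Given $W$, the variable $Y_{T-t}$ is Gaussian with variance $\sigma^2(1-\rho^2)(T-t)$. Its density is therefore bounded, and the last expectation is at most $Ch$.

Let $\varsigma$ be as in Lemma~\ref{lem:exit} with $\eta=\eta_0$, and let $\tau_*$ be optimal at $P=(t,r,y)$. Apply \eqref{eq:mg} with $\tau_*\wedge\varsigma$ at $P$ and at $(t+h,r,y)$. Since $w(P_{\tau_*})=0$ on $\{\tau_*<\varsigma\}$,
\[
w(t,r,y)-w(t+h,r,y)\le Ch\,\P(\varsigma\le\tau_*)\le Ch\,\E\int_0^{\tau_*}r_sD_s\,ds .
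\]
By \eqref{eq:w} and $w\ge0$, the last expectation is at most $J:=\E[D_{\tau_*}X_{\tau_*}\one_{\{X_{\tau_*}>1\}}]$. Using $\tau_*$ in \eqref{eq:w} at $(t,r,y+h)$ gives $w(t,r,y+h)-w(P)\ge hJ$. Thus $J\le w_y(P)$.
\end{proof}

By continuity, for $0\le r\le\eta_0^2$ and small $h\ge0$,
\begin{equation}\label{eq:cone}
w(t,r,y)\le w(t+h,r,y+Nh).
\end{equation}

\begin{proposition}\label{prop:growth}
The function $g_0(t):=g(t,0)$ is finite and Lipschitz on $I$. There are $c,C,\xi_0>0$ such that, for $0<\xi\le\xi_0$,
\[
w(t,r,g_0(t)+\xi)\le C\xi^4\quad(r\ge0),\qquad w(t,r,g_0(t)+\xi)\ge c\xi^4\quad(0\le r\le c\xi^2).
\]
\end{proposition}
\begin{proof}
\emph{Lower bound on the axis.} Let $w(t,0,y)>0$ and $\eta\le\eta_0$. By \eqref{eq:mg}, monotonicity and Lemma~\ref{lem:exit},
\[
0<w(t,0,y)\le\big(w(t,0,y+M\eta)-c\eta^4\big)\P(\varsigma\le\tau_*).
\]
Hence $w(t,0,y+M\eta)\ge c\eta^4$. Since $w(t,r,y)\le e^y$, this bounds $y$ from below. So $g_0$ is finite, and it is Lipschitz by \eqref{eq:cone}. Put $f(\xi)=w(t,0,g_0(t)+\xi)$. Letting $y\downarrow g_0(t)$ gives $f(\xi)\ge c\xi^4$ for small $\xi$.

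\emph{A doubling inequality.} Let $\eps\in(0,1)$ and $\zeta=\eps\xi^2$. Start at $(t,0,g_0+\xi)$, and let $\tau$ be the first time at which $r_s=\zeta$, $s=\xi^2$ or $|Y_s-Y_0|=\xi$. Equality in \eqref{eq:mg} at $\tau\wedge\tau_*$ gives $f(\xi)\le\E[w(P_\tau)]$. By \eqref{eq:hit}, $\P(\tau<T_\zeta)\le C_1\eps^2$. Monotonicity now yields
\begin{equation}\label{eq:doubling}
f(\xi)\le w(t,\eps\xi^2,g_0+2\xi)+C_1\eps^2f(2\xi).
\end{equation}

\emph{Upper bound.} Start at $(t,0,g_0)$ and let $h=\xi^2$. By \eqref{eq:mg},
\[
\E[D_hw(P_h)]\le\E\int_0^hr_s\,ds\le\kappa\theta\xi^4/2 .
\]
The variable $r_h$ has a Gamma law with shape $\delta/2$ and scale at most $\gamma^2h/2$. Hence $\P(r_h\le\eps h)\ge2p_\eps>0$ uniformly in $h$. For $A$ large and $\xi$ small, both depending on $\eps$, the event $\{r_h\le\eps h,\ |W_h|\le A\xi,\ D_h\ge\frac12\}$ has probability at least $p_\eps$. It is independent of $B^0$. Therefore
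\[
\P\big(r_h\le\eps h,\ Y_h\ge g_0+3\xi,\ D_h\ge\tfrac12\big)\ge c_\eps>0 .
\]
On this event $w(P_h)\ge w(t,\eps\xi^2,g_0+2\xi)$, by \eqref{eq:cone}, provided $N\xi\le1$. So the first term on the right of \eqref{eq:doubling} is at most $C_\eps\xi^4$. Fix $\eps$ with $C_1\eps^2\le1/32$. Then
\[
\xi^{-4}f(\xi)\le C_\eps+\tfrac12(2\xi)^{-4}f(2\xi)
\]
for small $\xi$. Iterating, and using $f(\xi)\le e^\xi$, we get $f(\xi)\le C\xi^4$. Monotonicity in $r$ gives the first claim.

\emph{Lower bound off the axis.} Insert both bounds on $f$ into \eqref{eq:doubling} with a smaller $\eps$. This gives $w(t,\eps\xi^2,g_0+2\xi)\ge c\xi^4$, which implies the second claim.
\end{proof}

In particular $0\le g(t,r)-g_0(t)\le C\sqrt r$ for small $r$.

\section{Regularity of the option value up to zero rate}\label{sec:axis}

Let $G$ be a relatively open subset of $\{r\ge0\}$. We call a continuous function $u$ on $G$ a \emph{solution} of $\cA_\eta u=F$ if
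\[
u(P)=\E\Big[D_\tau u(P_\tau)-\int_0^\tau D_sF(P_s)\,ds\Big]
\]
whenever $\tau$ does not exceed the exit time from a compact subset of $G$. We call it a \emph{subsolution} if $u(P)\le\E[D_\tau u(P_\tau)]$ for such $\tau$. If $F$ is smooth for $r>0$, solutions are smooth classical solutions there. By \eqref{eq:mg}, $w$ solves $\cA_1w=r$ in $\cC$, including the points with $r=0$.

In the next two lemmas $G$ is bounded, $G'\subset G$ is compact, and the constants do not depend on $\eta\in[0,1]$.

\begin{lemma}\label{lem:A}
If $u\ge0$ is a subsolution in $G$ and $u\le Ar^{-k}$ for some $k>0$, then $u\le CA$ on $G'$.
\end{lemma}
\begin{proof}
It suffices to treat a neighbourhood of a point with $r=0$, which we move to the origin. Let $Q_R=\{|t|<R^2,\ 0\le r<R^2,\ |y|<R\}$ and $S(R)=\sup_{Q_R}u$. Fix $R_0\le1$ with $\overline Q_{R_0}\subset G$. Take $R<R'\le R_0$ and $\zeta=\eps(R'-R)^2$. From a point of $Q_R$ with $r<\zeta$, run the process until $T_\zeta$ or the exit from $Q_{R'}$. If it exits first, then $\Theta_\zeta\ge R'-R$. By \eqref{eq:hit} this has probability at most $1/2$ for a small fixed $\eps$. Hence
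\[
S(R)\le\tfrac12S(R')+CA(R'-R)^{-2k}.
\]
As in \citet[Lemma 1.1]{GG}, iterate along radii that increase from $R_0/2$ to $R_0$ with geometric increments of ratio $\lambda<1$, where $\lambda^{2k}>1/2$. Since $S(R_0)<\infty$, this gives $S(R_0/2)\le CA$.
\end{proof}

We call derivatives in $(t,y)$ \emph{tangential}.

\begin{lemma}\label{lem:B}
Let $u$ solve $\cA_\eta u=\lambda r$ in $G$, with $|u|\le1$ and a constant $|\lambda|\le1$. Then all tangential derivatives of $u$ exist and solve the homogeneous equation. If $f$ is $u$ or one of them, then $f\in C^1(G)$ and
\[
|f|+|f_r|+\sqrt r\,|f_{rr}|\le C\quad\text{on }G'\cap\{r>0\},
\]
where $C$ depends on the order of the derivative. If $\rho=0$, then also $|f_{rr}|\le C$. Moreover
\begin{equation}\label{eq:exp}
u_r(t,r,y)=u_r(t,0,y)-\frac{4\rho\sigma}{\gamma(1+\delta)}\,u_{ry}(t,0,y)\sqrt r+O(r).
\end{equation}
\end{lemma}
\begin{proof}
We work near $r=0$ and shrink the domain finitely many times for each estimate. Near a point with rate $r$, scaling by $\sqrt r$ turns $\cA_\eta$ into a uniformly parabolic operator with smooth coefficients. So tangential derivatives of order $n\ge1$ are $O(r^{-n})$, and so are the corresponding difference quotients. The quotients solve the homogeneous equation, so their absolute values are subsolutions. By Lemma~\ref{lem:A} they are uniformly bounded. As this holds for every order, the quotients converge uniformly up to $r=0$. Thus all tangential derivatives are bounded continuous solutions.

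Define
\[
u_0=u(t,0,y),\qquad u_1=-\frac1{\kappa\theta}\Big(\partial_t+\frac{\sigma^2}{2}\partial_{yy}-\frac{\eta\sigma^2}{2}\partial_y\Big)u_0,\qquad \tilde u=u-u_0-ru_1 .
\]
Then $\tilde u=0$ for $r=0$, and $\tilde u$ solves
\begin{equation}\label{eq:tilde}
\cA_\eta\tilde u=-\rho\sigma\gamma\sqrt r\,\partial_yu_1+rF_1,
\end{equation}
where $F_1$ is smooth in $(t,r,y)$ with bounded derivatives. Start the process at $(t,0,y)$ and stop it at $T_r$ or at the exit from a fixed small box. By \eqref{eq:hit}, the exit comes first with probability $O(r^2)$, the tangential displacement has mean size $O(\sqrt r)$, and the source contributes $O(r^{3/2})$. The expected discount factor tends to $1$ as $r\to0$. Since $\tilde u(t,0,y)=0$, it follows that
\[
|\tilde u(t,r,y)|\le C\sqrt r\,\sup_{t',y'}\big(|\tilde u_t|+|\tilde u_y|\big)(t',r,y')+Cr^{3/2},
\]
with the supremum taken over the box. The same inequality holds for each tangential derivative of $\tilde u$, since that is the remainder built from the same derivative of $u$. Three applications improve the bound $O(1)$ to $O(r^{1/2})$, then $O(r)$, then $O(r^{3/2})$. Interior estimates for \eqref{eq:tilde} at scale $\sqrt r$ now give $|\partial_r^j\tilde u|\le Cr^{3/2-j}$ for $j\le2$, and likewise for the tangential derivatives. This proves the $C^1$ regularity and the stated bound, with $u_r(t,0,y)=u_1$.

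With these bounds, \eqref{eq:tilde} reduces to
\[
\tfrac{\gamma^2}{2}r\tilde u_{rr}+\kappa\theta\tilde u_r=-\rho\sigma\gamma\sqrt r\,\partial_yu_1+O(r).
\]
Multiplying by $r^{\delta/2-1}$ and integrating from $0$ gives \eqref{eq:exp}. If $\rho=0$, then $\tilde u_r=O(r)$, and the last display gives $\tilde u_{rr}=O(1)$. The same applies to tangential derivatives.
\end{proof}

It remains to treat the curve along which the exercise surface meets $r=0$.

\begin{proposition}\label{prop:vertex}
Let $d=\sqrt r+|y-g_0(t)|$. For $t\in I$, $r>0$ and $d$ small we have, almost everywhere,
\[
|\partial_t^i\partial_r^j\partial_y^kw|\le Cd^{\,4-2i-2j-k}\quad(i+j+k\le2,\ j\le1),\qquad \sqrt r\,|w_{rr}|\le Cd .
\]
If $\rho=0$, then $|w_{rr}|\le C$. Moreover $|g_r|\le C/\sqrt r$ for almost every small $r$.
\end{proposition}
\begin{proof}
Fix the point, take $\eta=d$, and consider
\begin{equation}\label{eq:resc}
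u(s,r',y')=\eta^{-4}w\big(t+\eta^2s,\ \eta^2r',\ g_0(t)+\eta y'\big).
\end{equation}
It satisfies $\cA_\eta u=r'\one_{\{u>0\}}$. On a fixed bounded set, and for small $\eta$, the following hold uniformly. The function $u$ is bounded, by Proposition~\ref{prop:growth}, and it vanishes for $y'\le-N\eta|s|$. By convexity in $y'$, the derivative $u_{y'}$ is bounded and $u\le Cu_{y'}$. By Lemma~\ref{lem:time},
\begin{equation}\label{eq:slow}
|u_s|\le N\eta\,u_{y'} .
\end{equation}

Our point corresponds to $(0,r',y')$ with $\sqrt{r'}+|y'|=1$. Fix a small $\eps>0$. If $r'<\eps$ and $y'<0$, then $u=0$ nearby. If $r'<\eps$ and $y'>0$, then Proposition~\ref{prop:growth} shows that $u>0$ on a neighbourhood of fixed size reaching the axis, and Lemma~\ref{lem:B} applies. If $r'\ge\eps$, then Proposition~\ref{prop:C11} applies on a box of fixed size. Scaling back gives the bounds on $w$.

Points of $\partial\cC$ with small $r>0$ have $\sqrt r\le d\le C\sqrt r$ and belong to the third case. There Proposition~\ref{prop:C11} also gives $|w_r|\le Cd^{-1}w_y$, and the bound on $g_r$ follows.
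\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:axis} and of Theorem~\ref{thm:law}(i)]
Theorem~\ref{thm:int} covers the points with $r>0$. Lemma~\ref{lem:B} covers those with $r=0$ and $y>g_0(t)$, and $w$ vanishes near those with $r=0$ and $y<g_0(t)$. Near the remaining curve, Proposition~\ref{prop:vertex} bounds the derivatives of $\nabla w$ with respect to $(t,\sqrt r,y)$, and with respect to $(t,r,y)$ if $\rho=0$. So $\nabla w$ extends to $r=0$ as claimed, and it vanishes on the curve. This proves parts (i) and (ii) of Theorem~\ref{thm:axis}.

For (iii), by \eqref{eq:exp} it suffices to find $y>g_0(t)$ with $w_{ry}(t,0,y)\ne0$. If there is none, then $w_r(t,0,\cdot)\equiv0$. The equation at $r=0$ and Lemma~\ref{lem:time} then give
\[
\tfrac{\sigma^2}{2}(w_{yy}-w_y)=-w_t\le Nw_y\qquad\text{for }y>g_0(t).
\]
Since $w_y(t,0,g_0(t))=0$, Gronwall's lemma gives $w(t,0,\cdot)\equiv0$, a contradiction.

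Theorem~\ref{thm:law}(i) follows from Proposition~\ref{prop:growth}, \eqref{eq:cone}, the bound on $g_r$ and Theorem~\ref{thm:int}.
\end{proof}

\begin{lemma}\label{lem:ito}
Let $u\in C^1(G)$, with $\nabla u$ locally Lipschitz in $(t,\sqrt r,y)$. Then It\^o's formula holds for $D_su(P_s)$ up to the exit from any compact subset of $G$, with $\cA_\eta u$ defined almost everywhere.
\end{lemma}
\begin{proof}
Mollify $u$ by averaging over shifts that increase $r$. The resulting functions $u_n$ are smooth up to $r=0$ and converge to $u$ in $C^1_\loc$. Their second derivatives converge a.e. Locally, $|\partial_{rr}u_n|\le Cr^{-1/2}$ and the other second derivatives are bounded. So $\cA_\eta u_n\to\cA_\eta u$ a.e.\ and locally boundedly. For $s>0$ the pair $(r_s,Y_s)$ has a density, because $r_s$ has one and $Y_s$ is a non-degenerate Gaussian given $W$. Dominated convergence in It\^o's formula for $u_n$ concludes the proof.
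\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hedge}]
Apply Lemma~\ref{lem:ito} to $v$, for which $\cA v=-Kr\one_{\{x<b\}}$ a.e. Since $|v_x|\le1$ and $|v_r|\le K(T-t)$, the stochastic integrals are square-integrable martingales. As $v$ is bounded and continuous up to maturity, the localisation can be removed.
\end{proof}

\section{The square-root law for the stopping boundary}\label{sec:blow}

Let $\HH=\{(z,y):z\ge0\}$. All topological notions in this section are relative to $\HH$, so the axis $z=0$ does not count as boundary. For $t\in I$ set
\[
U_{t,\eta}(s,z,y)=\frac{2}{\gamma^2\eta^4}\,w\Big(t+\eta^2s,\ \frac{\gamma^2\eta^2z^2}{4},\ g_0(t)+\sigma\eta y\Big).
\]
This is \eqref{eq:resc} up to a constant factor and a fixed change of coordinates. In these coordinates $\cA_0=\partial_s+\frac12L$, where
\[
L=\partial_{zz}+\frac{\delta-1}{z}\partial_z+2\rho\,\partial_{zy}+\partial_{yy} .
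\]
We call a function of $(z,y)$ \emph{harmonic} if it solves $\cA_0u=0$ in the sense of Section~\ref{sec:axis}. This property is preserved by dilations and by locally uniform limits. Exit times from bounded sets are finite. Hence a function that is harmonic in a bounded open set, and continuous on its closure, attains its extrema on the boundary.

Let $\cG$ be the set of all locally uniform limits of $U_{t_n,\eta_n}$ with $t_n\in I$ and $\eta_n\to0$. By Proposition~\ref{prop:vertex}, every such sequence has a subsequence that converges in $C^1_\loc$. By \eqref{eq:slow} the limits do not depend on $s$. The set $\cG$ is compact in $C^1_\loc(\HH)$, by a diagonal argument, and is invariant under
\[
U\mapsto U_\mu:=\mu^{-4}U(\mu\,\cdot),\qquad\mu>0 .
\]
By Proposition~\ref{prop:growth}, each $U\in\cG$ satisfies
\begin{equation}\label{eq:G}
U\ge0,\qquad U_z\le0\le U_y,\qquad c(y^+)^4\le U(0,y)\le C(y^+)^4 ,
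\end{equation}
and $\Omega:=\{U>0\}$ has the form $\{y>\chi(z)\}$ with $0\le\chi(z)\le Cz$. In $\Omega\cap\{z>0\}$ we have $LU=z^2$. Put
\[
\varphi(z)=\frac{z^4}{4(\delta+2)},\qquad\text{so that }L\varphi=z^2 .
\]
The bounds of Proposition~\ref{prop:vertex} pass to the limit. By Lemma~\ref{lem:ito}, $U-\varphi$ is therefore harmonic in $\Omega$, including on the axis.

A direct computation shows that $L$ annihilates the polynomial
\[
H(z,y)=y^4-\frac6\delta y^2z^2+\frac{16\rho}{\delta(\delta+1)}yz^3+\frac{3(\delta+1-8\rho^2)}{\delta(\delta+1)(\delta+2)}z^4 .
\]
By Lemma~\ref{lem:ito} it is harmonic in $\HH$. The cubic
\[
\tfrac14H_y(1,y)=y^3-\frac3\delta y+\frac{4\rho}{\delta(\delta+1)}
\]
has three simple real roots, because $|2\rho\sqrt\delta|<1+\delta$. The largest is
\begin{equation}\label{eq:m}
m=\frac2{\sqrt\delta}\cos\Big(\frac13\arccos\Big(-\frac{2\rho\sqrt\delta}{1+\delta}\Big)\Big)>0 .
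\end{equation}
We will show that the only element of $\cG$ is
\begin{equation}\label{eq:Ustar}
U_*=(\varphi+a_*H)\one_{\{y>mz\}},\qquad a_*=-\frac{1}{4(\delta+2)H(1,m)} .
\end{equation}
The inequality $H(1,m)<0$ will follow from the proof.

The first lemma is a Holmgren-type uniqueness argument at the singular axis, in the spirit of \citet{BG}.

\begin{lemma}\label{lem:cauchy}
If $U\in\cG$ and $U(0,y)=ay^4$ for $y>0$, then $H(1,m)<0$ and $U=U_*$.
\end{lemma}
\begin{proof}
The function $f=U-\varphi-aH$ is harmonic in $\Omega$ and vanishes on the positive axis. By Lemma~\ref{lem:B}, interior estimates and scaling, a function $u$ that is harmonic in a ball of $\HH$ of radius $R$ satisfies $|u_y|\le CR^{-1}\sup|u|$ at the centre. Apply this $k$ times with $R$ of order $1/k$, and then use the bound on the $r$-derivative in Lemma~\ref{lem:B}. We obtain a constant $A\ge1$ such that, on a fixed neighbourhood of $(0,1)$,
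\begin{equation}\label{eq:an}
|\partial_y^kf_z|\le A^{k+1}k!\,z,\qquad k\ge0 .
\end{equation}
Fix $y$ near $1$ and put $f_k(z)=|\partial_y^kf_z(z,y)|$. Write the equation as $(z^{\delta-1}f_z)_z=-z^{\delta-1}(2\rho f_{zy}+f_{yy})$. Integrating, and using \eqref{eq:an} and $f(0,\cdot)=0$, we get
\[
f_k(z)\le z^{1-\delta}\int_0^z\zeta^{\delta-1}\Big(2f_{k+1}(\zeta)+\int_0^\zeta f_{k+2}(\zeta')\,d\zeta'\Big)d\zeta .
\]
We claim that $f_k(z)\le A^{k+1}(k+n)!\,(5Az)^n/n!$ for all $k,n\ge0$. For $n=0,1$ this follows from \eqref{eq:an}. For $n\ge1$, use the claim with index $n$ for $f_{k+1}$ and with index $n-1$ for $f_{k+2}$. This gives
\[
f_k(z)\le A^{k+1}(k+n+1)!\,\frac{(5Az)^{n+1}}{n!\,(n+\delta)}\Big(\frac25+\frac1{25}\Big).
\]
Since $n+\delta\ge(n+1)/2$, the claim holds for $n+1$. Taking $k=0$ and $n\to\infty$ shows that $f=0$ near $(0,1)$. As $f$ is real analytic in the connected set $\Omega\cap\{z>0\}$, it vanishes in $\Omega$.

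Thus $U_y=aH_y$ in $\Omega$, with $a>0$. For each $z>0$ this function vanishes at $y=\chi(z)$ and is non-negative above it. Hence $\chi(z)=mz$. Finally $U(1,m)=0$ gives $aH(1,m)=-\varphi(1)<0$, so $a=a_*$.
\end{proof}

\begin{lemma}\label{lem:planar}
Let $U\in\cG$ and let $f$ be harmonic in $\Omega$. Suppose that $(0,y_1)$ and $(0,y_2)$, with $0<y_1<y_2$, lie in the same component of $\Omega\cap\{f<0\}$. Then $f(0,\cdot)\le0$ on $[y_1,y_2]$.
\end{lemma}
\begin{proof}
Join the two points within that component by a simple arc which meets the axis only at its ends. The arc and the axis segment bound a Jordan domain. The complement of $\Omega$ is a union of downward half-lines, none of which meets the Jordan curve. So the closed domain lies in $\Omega$. Its boundary relative to $\HH$ is the arc, and the maximum principle gives the claim.
\end{proof}

Step 1 below uses the classical idea that many disjoint nodal domains force fast growth, as in the Denjoy--Carleman--Ahlfors theorem and the growth lemma of \citet{Lan}.

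\begin{proposition}\label{prop:class}
We have $\cG=\{U_*\}$.
\end{proposition}
\begin{proof}
Let $U\in\cG$ and put $V=zU_z+yU_y-4U$. This function is continuous on $\HH$, vanishes outside $\Omega$, and satisfies $|V|\le C(z+|y|)^4$. It is harmonic in $\Omega$, being the locally uniform limit of $(U_\mu-U)/(\mu-1)$ as $\mu\to1$.

\emph{Step 1: the set $\{V\ne0\}$ has finitely many components.} Let $\cN$ be a component and $f=|V|\one_\cN$. Then $f$ is continuous, and stopping at the exit from $\cN$ shows that it is a subsolution in all of $\HH$. For $z>0$ it is a locally uniform limit of classical subsolutions $\Phi(V)\one_\cN$, with $\Phi\ge0$ convex and zero near the origin. Let $\cR_R=[0,R)\times(-R,R)$. By (M) at scale $z$, we have $f\le Cz^{-2}\int_{\cR_2}f\,dz\,dy$ on $\cR_{3/2}$. Lemma~\ref{lem:A} removes the factor $z^{-2}$ on $\cR_1$. By scaling,
\[
\sup_{\cR_R}f\le C_1\frac{|\cN\cap\cR_{2R}|}{R^2}\,\sup_{\cR_{2R}}f\qquad\text{for all }R>0 .
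\]
Take $k$ distinct components and let $S(R)$ be the product of the corresponding suprema over $\cR_R$. Their areas in $\cR_{2R}$ add up to at most $8R^2$. The inequality of arithmetic and geometric means gives
\[
S(R)\le(8C_1/k)^kS(2R).
\]
For large $R$ we have $0<S(R)\le(CR^4)^k$. This forces $k\le128\,C_1$.

\emph{Step 2: $U_\mu\to U_*$ as $\mu\to\infty$.} Suppose that $V$ is negative at two points of the axis and positive between them. By Lemma~\ref{lem:planar} the two points lie in different components. By Step 1, $V(0,\cdot)$ therefore changes sign finitely often. Since $V(0,y)=y^5\partial_y(y^{-4}U(0,y))$, the bounded function $y^{-4}U(0,y)$ is eventually monotone and has a limit $a>0$ as $y\to\infty$. Every limit point of $U_\mu$ as $\mu\to\infty$ belongs to $\cG$ and equals $ay^4$ on the positive axis. By Lemma~\ref{lem:cauchy} it is $U_*$.

\emph{Step 3: $V$ vanishes on the axis.} Fix a sign and $\eps>0$, and put
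\[
E=\pm V-\eps(U-\varphi).
\]
This function is harmonic in $\Omega$ and equals $\eps\varphi\ge0$ outside $\Omega$. By Step 2, $E_\mu=\mu^{-4}E(\mu\,\cdot)$ converges to $E_*=-\eps(U_*-\varphi)$ as $\mu\to\infty$. The convergence is locally uniform in $\HH$, and smooth on compact subsets of $\{y>mz>0\}$.

Consider the rectangle $\cR=[0,2/m]\times[0,1]$. On its bottom side $E_\mu\ge0$. On its right side $E_*=\eps\varphi(2/m)>0$. On its top side
\[
E_*(0,1)<0<E_*(1/m,1),\qquad \partial_zE_*\ge\eps\varphi'(z)>0\quad(z>0).
\]
So $E_*$ has exactly one zero on the top side. This zero is simple and lies in the region of smooth convergence. Hence, for large $\mu$, the set $\{E_\mu<0\}$ meets the boundary of $\cR$ in a single interval, which contains $(0,1)$. By the maximum principle every component of $\cR\cap\{E_\mu<0\}$ meets this interval. Therefore $\mu\cR\cap\{E<0\}$ is connected and contains $(0,\mu)$.

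On the positive axis,
\[
E=yU\,\partial_y\big(\pm\log(y^{-4}U)-\eps\log y\big).
\]
By \eqref{eq:G} the expression in brackets tends to $+\infty$ as $y\downarrow0$. So $E(0,y_1)<0$ for some arbitrarily small $y_1>0$. Lemma~\ref{lem:planar} gives $E(0,\cdot)\le0$ on $[y_1,\mu]$, and hence on $(0,\infty)$. Thus $|V(0,y)|\le\eps U(0,y)$ for every $\eps>0$.

It follows that $y^{-4}U(0,y)$ is constant for $y>0$, and Lemma~\ref{lem:cauchy} gives $U=U_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(ii) and (iii)]
By Proposition~\ref{prop:class}, $U_{t,\eta}\to U_*$ locally uniformly as $\eta\to0$, uniformly in $t\in I$. Evaluating at $(s,z,y)=(0,0,1)$ gives (iii).

For (ii), take $\eta=2\sqrt r/\gamma$. If $y>m$, then $U_{t,\eta}(0,1,y)>0$ for small $r$. If $y<m$, then $U_{t,\eta}\to0$ uniformly on a box around $(0,1,y)$. The last assertion of Lemma~\ref{lem:comp}, applied to \eqref{eq:resc}, shows that $U_{t,\eta}(0,1,y)=0$ for small $r$. Therefore, uniformly in $t\in I$,
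\[
\lim_{r\downarrow0}\frac{g(t,r)-g_0(t)}{\sqrt r}=\frac{2\sigma m}{\gamma}.
\]
Substituting $\delta=4\kappa\theta/\gamma^2$ in \eqref{eq:m} gives $2\sigma m/\gamma=\Lambda$.
\end{proof}

\end{document}
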